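# Statistical and Computational Limits of Causal Small Area Estimation with Many Survey-only Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey-only covariates allow a small area to use outcomes observed elsewhere, but the area assignment model behind this transfer needs a new coefficient vector for every area. We determine how many covariates that model can support. There are $J$ areas, $m$ respondents per area and $p$ covariates, with $J$ and $p$ growing as powers of $m$. We assume self-weighting samples, a randomized treatment, bounded outcomes, overlap, bounded leverage and area ignorability. Either a multinomial logit area model or a linear effect model is correct. The results concern a prespecified area and exclude an arbitrarily small power of $m$ around each threshold.

The variance bound of Ito and Sugasawa (2026) is uniformly attainable when $p<\max(m,J)$, and in polynomial time when $p<m$. When $p>\max(m,J)$, no estimator improves on the worst-case excess risk of the direct estimator, even by a constant factor. If sparse parity with noise is computationally hard, the same holds for every polynomial-time estimator as soon as $p>m$. Efficient estimation is then possible but intractable for $m<p<J$. For an area without treated respondents and $m<p<mJ$, uniformly consistent estimators exist, and under the same hardness assumption none runs in polynomial time.

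*Key words and phrases:* Area ignorability; Computational lower bound; Doubly robust estimation; Minimax risk; Multinomial logit model; Small area estimation

## 1 Introduction

Small area estimation compensates for a small local sample with data from other areas (Rao and Molina, 2015). Causal versions usually do so through a mixed model for the outcome; see Li, Zhang and Jiang (2026) for a recent treatment. Kuriwaki and Yamauchi (2021) instead reweight respondents from other areas until their covariates resemble those of the target area. The covariates may include variables that no census records. Ito and Sugasawa (2026) extend this approach to treatment effects, obtaining a doubly robust estimator and a semiparametric efficiency bound.

The approach creates a tension. Area ignorability is credible only with rich covariates, yet the weights for an area must be learned from its few respondents. Ito and Sugasawa assume accurately estimated area assignment probabilities, and they leave open the overfitting that arises with many areas. For general estimating equations, plug-in estimation breaks down when $p^2$ reaches the sample size, and the jackknife is known to work until $p^{3/2}$ does (Portnoy, 1988; Lin et al., 2024). These results concern particular procedures. They do not say whether some other procedure could deliver the promised gain.

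In this paper, we answer that question for a randomized treatment and equal, self-weighting area samples, under boundedness and overlap conditions. We measure an estimator by its worst-case excess risk over the bound, scaled so that the direct estimator scores one. Away from the boundaries, the best achievable score has the following limits.

| Number of covariates | All estimators | Polynomial-time estimators |
|---|---|---|
| $p<m$ | $0$ | $0$ |
| $m<p<J$ | $0$ | $1$, if sparse parity with noise is hard |
| $p>\max(m,J)$ | $1$ | $1$ |

The middle row is the main finding. There the area model has more parameters than the survey has respondents, and the bound can still be attained. However, under a standard hardness assumption, no polynomial-time method recovers any part of the gain in the worst case. This includes regularization, balancing weights, cross-fitted learners and bias corrections of any fixed order. The obstacle appears even though the area model is an ordinary logit model with a concave log-likelihood.

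The closest related work concerns covariate shift. Kim et al. (2022) show that a predictor calibrated against a class of weights transfers to every target in that class, and Hébert-Johnson et al. (2018) relate such calibration to agnostic learning. Our lower bound covers all polynomial-time estimators, including those that use the target sample and never construct a predictor. Adil and Błasiok (2025) give polynomial-time guarantees for exponential tilts and unrestricted bounded outcomes, with sample sizes linear in the dimension. Our conditional lower bound shows that a nearly linear target sample is needed for computational reasons, although statistically it is unnecessary.

Section 2 gives the setting and the main theorems. Section 3 constructs the estimators, Section 4 describes the survey used in the lower bounds, and Section 5 discusses the scope of the results. The proofs are collected in the Supplementary Material.

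## 2 Limits of Estimating an Area-specific Average Treatment Effect

### 2.1 Settings and estimand

Each of $J$ areas contributes $m$ respondents, and $n=mJ$. Area 1 is the target, and the other areas are *donors*. For each respondent we observe covariates $W$, a treatment $T\in\{0,1\}$ and the outcome $Y=Y(T)$. The vector $W$ has at most $p$ coordinates, the first equal to one. All other coordinates may be survey-only, so no census information on them is available.

Let $P_j$ be the law of $W$ in area $j$, and write $P_jf=\int f\,dP_j$. The estimand is
$$\tau_1=P_1\tau,\qquad \tau(w)=E[Y(1)-Y(0)\mid W=w].$$
Limits are taken as $m\to\infty$ with
$$J=m^{\lambda+o(1)},\qquad p=m^{\kappa+o(1)},$$
for fixed $\lambda,\kappa>0$.

### 2.2 Assumptions and working models

Fix known constants $B>0$ and $\Lambda\ge2$.

**(A1) (Sampling)** Respondents are independent draws from the populations of their areas.

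**(A2) (Randomization)** $T$ is a fair coin independent of $(W,Y(0),Y(1))$, and $|Y(t)|\le1/2$.

**(A3) (Overlap and leverage)** $|\log(dP_1/dP_j)|\le B$ for all $j$. The matrix $\Sigma=P_1[WW']$ is invertible, and $W'\Sigma^{-1}W\le\Lambda p$ almost surely.

**(A4) (Area ignorability)** The law of $(Y(0),Y(1))$ given $W$ is the same in all areas.

Put $V=2(2T-1)Y$. Then $|V|\le1$, and $E[V\mid W]=\tau(W)$ in every area.

Among distributions satisfying (A1)–(A4), define
$$\mathcal M_A:\ \frac{dP_1}{dP_j}(w)=\exp(\alpha_j'w)\ \text{ for all } j,\qquad\qquad \mathcal M_Y:\ \tau(w)=\beta'w .$$
Model $\mathcal M_A$ is the multinomial logit model $\pi_A(j\mid w)\propto\exp(-\alpha_j'w)$, and it leaves $\tau$ unrestricted. Double robustness means good behavior over $\mathcal M=\mathcal M_A\cup\mathcal M_Y$.

In this setting, the bound in Theorem 2 of Ito and Sugasawa (2026) corresponds to the variance
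$$\frac{\operatorname{Var}_1\{\tau(W)\}}{m}+O\Big(\frac1n\Big).$$
It thus promises to remove the outcome noise of the target area altogether. We take it as the benchmark and define the *excess risk*
$$\mathcal E(\widehat\tau)=\sup_{\mathcal M}\Big[m\,E(\widehat\tau-\tau_1)^2-\operatorname{Var}_1\{\tau(W)\}\Big].$$
Taking $\tau=0$ shows that $\mathcal E\ge0$. The direct estimator, which averages $V$ in area 1, has $\mathcal E=\sup_{\mathcal M}P_1\operatorname{Var}(V\mid W)=1$.

The computational lower bounds use one further assumption.

**(H) (Sparse parity with noise)** For every $C>0$ there are arbitrarily large integers $k$, each with some $\theta\in(0,1)$, for which the following problem is hard. Draw $x$ uniformly from $\{\pm1\}^D$. Then draw $D^C$ independent pairs $(\mathcal I,y)$, where $\mathcal I$ is a uniform $k$-subset of $\{1,\dots,D\}$ and $y\in\{\pm1\}$. Decide whether
$$E[y\mid\mathcal I,x]=\theta\prod_{i\in\mathcal I}x_i\qquad\text{or}\qquad E[y\mid\mathcal I,x]=0 .$$
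Hard means that no randomized circuits of polynomial size decide with error tending to zero along an infinite sequence of $D$.

This is a form of the sparse LPN, or noisy $k$-XOR, assumption, which goes back to Feige (2002) and Alekhnovich (2003). Bangachev et al. (2024) review its uses and the evidence for it. The problem is commonly believed hard up to nearly $D^{k/2}$ samples, which is more than (H) requires.

In the lower bounds, a polynomial-time estimator is one computed by randomized circuits of size polynomial in $m$. The data there take finitely many values. In the upper bound we count arithmetic operations, evaluations of elementary functions and random draws.

### 2.3 Main results

**Theorem 1.** *Suppose (A1)–(A4) hold.*

1. *If $\kappa<1$, some polynomial-time estimator has $\mathcal E(\widehat\tau)\to0$.*
2. *If $\kappa<\lambda$, some estimator has $\mathcal E(\widehat\tau)\to0$.*
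3. *If $\kappa>\max(1,\lambda)$, every estimator has $\liminf\mathcal E(\widehat\tau)\ge1$.*
4. *If $\kappa>1$ and (H) holds, every polynomial-time estimator has $\liminf\mathcal E(\widehat\tau)\ge1$.*

*Parts 3 and 4 remain true with $\mathcal M_A$ in place of $\mathcal M$.*

Additional donors therefore raise the statistical threshold but, under (H), leave the computational threshold unchanged. The lower bounds hold for every $B>0$, so they are not caused by poor overlap. They also hold when all donors share one known covariate law.

In the application of Ito and Sugasawa, some states have no treated respondents. The direct estimator is then unavailable, and the gap concerns consistency itself.

**Theorem 2.** *Suppose (A1)–(A4) hold, except that $T=0$ throughout area 1. Let $1<\kappa<1+\lambda$. There are constants $c,C>0$ such that, for large $m$,*
$$c\Big(\frac1m+\frac pn\Big)\le\inf_{\widehat\tau}\sup_{\mathcal M}E(\widehat\tau-\tau_1)^2\le C\Big(\frac1m+\frac{p\log^4n}{n}\Big).$$
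*Under (H), there is $c'>0$ such that every polynomial-time estimator satisfies*
$$\liminf\ \sup_{\mathcal M_A}E(\widehat\tau-\tau_1)^2\ge c'.$$

## 3 Estimators Attaining the Bound

Write $[x]_c$ for the truncation of $x$ to $[-c,c]$. Both estimators are truncated to $[-1,1]$ at the end.

Both begin by setting aside a quarter of each donor sample. Let $\widehat\Sigma$ be the second-moment matrix of these covariates, and replace $W$ by $\widehat\Sigma^{-1/2}W$. The working models are unaffected. When $\kappa<1+\lambda$, Section S1 shows that we may then assume
$$C^{-1}I\preceq P_j[WW']\preceq CI,\qquad |W|^2\le Cp,\qquad\text{and, under }\mathcal M_A,\quad |\alpha_j|\le C. \tag{1}$$

### 3.1 Fewer covariates than respondents per area

Let $\kappa<1$. The coefficient $\alpha_j$ solves the balancing equation $P_j[e^{\alpha_j'W}W]=P_1W$. We solve it by stochastic gradient steps and remove the bias of the exponential at every step, using independent copies of the algorithm. Those copies need corrections of their own, which leads to a tree. Products of independent estimates are a familiar debiasing device (Koltchinskii and Li, 2023), and the recursion resembles multilevel Picard iteration (E et al., 2019).

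Set
$$\gamma=m^{-(1-\kappa)/4},\qquad K=\Big\lceil\frac{8}{1-\kappa}\Big\rceil,\qquad S=\lceil\log^2m\rceil,\qquad b=\Big\lfloor\frac m{\log^4m}\Big\rfloor .$$
Then $\gamma^K\le m^{-2}$ and $p/b=\gamma^{4+o(1)}$. Define
$$\phi_0(x)=\exp([x]_{B+1}),\qquad \phi(x)=\phi_0(x)+x-[x]_{B+1},$$
and, with $z_l=[x_l-x_0]_\gamma$,
$$\Gamma(x_0,\dots,x_K)=\phi_0(x_0)\Big\{-\tfrac12z_1(e^{z_1}-1)+\sum_{l=2}^K\frac{z_1\cdots z_l}{l!}\Big\}.$$

**Algorithm 1 (Debiased area weights).**

1. For each donor $j$, take a tree of depth $K+1$ in which every internal node $\nu$ has children $\nu0,\dots,\nu K$. Start each node at $a_{\nu,0}=0$. At time $t$, put
$$r_{\nu,t}(w)=\phi(a_{\nu,t}'w)+\Gamma(a_{\nu0,t}'w,\dots,a_{\nu K,t}'w),$$
omitting $\Gamma$ at the leaves.

2. For $t=0,\dots,S-1$ and each node, take $b$ fresh covariates $W_i^*$ from the target, $b$ fresh covariates $W_i$ from donor $j$, and a fresh $G\sim N(0,I)$. With a small constant $\eta>0$, set
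$$a_{\nu,t+1}=a_{\nu,t}+\frac\eta b\sum_{i=1}^b\{W_i^*-r_{\nu,t}(W_i)W_i\}+\frac G{\sqrt b}.$$
Let $\widehat r_j$ be the weight function of the root at time $S$. All donors use the same target batches.

3. Regress $V$ on $W$ using $b$ further target respondents, obtaining $g(w)=\widehat\beta'w$. Set $\widehat\beta=0$ if their second-moment matrix has an eigenvalue below $e^{-B}/4$.

4. With $\mathbb P_j$ denoting the average over the unused respondents of area $j$, return
$$\widehat\tau^{\rm wt}=\mathbb P_1g+\frac1{J-1}\sum_{j=2}^J\mathbb P_j[\widehat r_j(V-g)].$$

The tree has bounded size, so the algorithm runs in polynomial time. Steps 1–3 use only $o(m)$ respondents per area. The added noise $G$ provides the concentration needed in the proof, which is why (A3) is the only condition on the covariates.

**Proposition 1.** *If $\kappa<1$, then $\mathcal E(\widehat\tau^{\rm wt})\to0$.*

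### 3.2 Fewer covariates than areas

When $p>m$, the target's weights cannot in general be learned. We instead seek a predictor whose residuals are balanced under all possible weights. The construction uses defensive forecasting with exponential weights (Vovk, Takemura and Shafer, 2005; Gupta et al., 2022), together with the transfer principle of Kim et al. (2022). Two features are specific to our problem. The tests must cover the logit denominator, which involves all $(J-1)p$ parameters. They must also control the variance of the predictor.

Let $\omega=1-e^{-2B}$. Take an $(np)^{-1}$-net of the ball in (1) that contains the $\alpha_j$. For $\alpha$ in the net, let $u_\alpha(w)$ be $(1-e^{-B-\alpha'w})/\omega$, truncated to $[0,1]$. Let $\mathcal U$ consist of all products of at most $\lceil\log n/\log(1/\omega)\rceil$ such functions, including the empty product. Then $\log|\mathcal U|\le Cp\log^2n$. Put
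$$\varepsilon=\sqrt{p/n}\,\log^2n,\qquad N=\lfloor(J-1)m/8\rfloor .$$

Given observations $(W_t,V_t)_{t\le N}$, call functions $g_1,\dots,g_N$ with values in $[-1,1]$ *balanced* if
$$\Big|\frac1N\sum_{t=1}^Nu(W_t)\,g_t(W_t)^s\{V_t-g_t(W_t)\}\Big|\le\varepsilon\qquad(u\in\mathcal U,\ s=0,1). \tag{2}$$

**Algorithm 2 (Balanced prediction).**

1. Form two samples of size $N$ by repeatedly choosing a donor uniformly and taking its next unused respondent. Return zero if a donor is exhausted.

2. Fit least squares on the first sample, and truncate the fitted function to $[-1,1]$. If the constant sequence given by this fit is balanced on the second sample, call the fit $\bar g$.

3. Otherwise, construct a balanced sequence in which $g_t$ uses only the observations before $t$, as in Section S3. Put $\bar g=N^{-1}\sum_tg_t$.

4. Return the average $\widehat\tau^{\rm bal}$ of $\bar g(W)$ over the target respondents.

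This algorithm takes exponential time. It uses no treatments or outcomes from the target area.

**Proposition 2.** *If $\kappa<1+\lambda$, then uniformly over $\mathcal M$, for large $m$,*
$$E(\widehat\tau^{\rm bal}-\tau_1)^2\le\frac{\operatorname{Var}_1\{\tau(W)\}+C\varepsilon}{m}+C\varepsilon^2 .$$

## 4 A Least Favorable Survey

Fix $k\ge3$ and let $q=\lfloor(p-1)/k\rfloor$. The questionnaire has $k$ modules, each containing $q$ yes/no questions. A respondent receives one uniformly chosen question $I_l$ from module $l$ and answers $s_l\in\{\pm1\}$. With $e_i$ the coordinate vectors of $\mathbb R^q$, set
$$W=(1,s_1e_{I_1}',\dots,s_ke_{I_k}')'.$$
In every donor area the answers are independent fair signs. Call this law $P_0$.

The target has a profile $x\in\{\pm1\}^{k\times q}$. Writing $\zeta_l=s_lx_{l,I_l}$, put
$$\frac{dP_1}{dP_0}=\prod_{l=1}^k(1+\rho\zeta_l),\qquad\chi_x(W)=\prod_{l=1}^k\zeta_l ,$$
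where $\rho>0$ satisfies $(1-\rho)^{-k}\le\min(2,e^B)$. In every area, let $V\in\{\pm1\}$ have conditional mean $v\chi_x(W)$, and take $Y(1)=-Y(0)=V/2$. This agrees with the definition $V=2(2T-1)Y$. The coin $T$ is independent of $(W,V)$ and can be ignored.

The function $\log(1+\rho\zeta_l)$ is affine in $\zeta_l=\pm1$, so the area model is exactly logit. Moreover, $\Sigma\succeq\frac12P_0[WW']$ gives $W'\Sigma^{-1}W\le2(1+kq)\le2p$. The distribution therefore belongs to $\mathcal M_A$, and
$$\tau_1=\rho^kv,\qquad\operatorname{Var}_1\{\tau(W)\}\le v^2. \tag{3}$$

Let $\mathsf P_v$ be the law of the whole survey when $x$ is uniform. Let $\mathsf P_v^0$ be its law after every donor's $V$ is replaced by an independent fair sign.

**Proposition 3.** *Let $\kappa>1$.*

*(a) If $k(\kappa-1)>1+\lambda$, the total variation distance between $\mathsf P_v$ and $\mathsf P_v^0$ tends to zero, uniformly over $v^2\le\min(1,2^{-k-3}q/n)$.*

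*(b) Under (H), there are $k$ and $\theta>0$ with the following property. For any $[0,1]$-valued statistics $L_v$ computed by circuits of a common polynomial size,*
$$\sup_{|v|\le\theta}|\mathsf P_vL_v-\mathsf P_v^0L_v|\to0 .$$

*(c) Fix $H>0$, and let $h=H/\sqrt m$. Give $\tau_1=\rho^kv$ the prior density $h^{-1}\cos^2\{\pi t/(2h)\}$ on $[-h,h]$. With data from $\mathsf P_v^0$, every estimator has Bayes risk at least*
$$\frac{1+o(1)}{m(1+\pi^2/H^2)}.$$

The target sample reveals information about only a vanishing fraction of $x$. Part (b) shows that this information does not make the donors' outcomes usable in polynomial time. If a census supplied $P_1$, then $x$ would be known, and the donor average of $\rho^kV\chi_x(W)$ would have mean squared error $O(1/n)$. The difficulty in this survey thus comes from the covariates being survey-only.

## 5 Concluding Remarks

Under (A1)–(A4), the area assignment model supports about $\max(m,J)$ covariates. Under (H), it supports about $m$ in polynomial time. Beyond these limits, a uniform gain from borrowing strength requires further restrictions on the covariates, the outcome or the differences between areas.

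Propositions 1 and 2 use only that $V$ is bounded and has conditional mean $\tau(W)$. After rescaling, they extend to any known propensity score bounded away from zero and one. We have not treated an estimated propensity score, unequal sampling weights or the boundary exponents.

The lower bounds concern the worst case for one area. They do not imply hardness for every covariate law or for the average risk across areas. Finally, Algorithm 1 has large constants. It locates the threshold, and we make no claim about its performance at moderate sample sizes.

---

# Supplementary Material

## S1 Conventions and standard tools

Constants $c,C$ may change between occurrences. They depend only on $B,\Lambda,\kappa,\lambda$, and on $k$ where it appears. A quantity is *negligible* if it is $O(m^{-r})$ for every $r$, uniformly over the model. We write $\|f\|_Q$ for the $L^2(Q)$ norm and $\|U\|_{\psi_1}=\inf\{s>0:Ee^{|U|/s}\le2\}$.

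Besides the Hoeffding and Azuma inequalities, we use four results.

- **Matrix Chernoff inequality** (Tropp, 2012). Suppose independent positive semidefinite matrices of order at most $p$ have norms at most $R$, and their sum has mean $I$. The sum lies between $I/2$ and $2I$ with probability at least $1-2pe^{-c/R}$.
- **Freedman's inequality** (Freedman, 1975). A centered martingale with increments bounded by $R$ and total conditional variance at most $\sigma^2$ satisfies $\Pr(|M|>t)\le2\exp\{-t^2/(2\sigma^2+2Rt/3)\}$.
- **Gaussian concentration** (Boucheron et al., 2013). If $F$ is 1-Lipschitz and $G\sim N(0,I)$, then $\operatorname{Var}F(G)\le1$ and $\|F(G)-EF(G)\|_{\psi_1}\le C$.
- **The van Trees inequality** (Gill and Levit, 1995). Consider a smooth scalar model and a smooth prior density vanishing at the ends of its support. The Bayes mean squared error is at least $(E\mathsf I+\mathsf I_0)^{-1}$, where $\mathsf I$ and $\mathsf I_0$ are the Fisher informations of the data and the prior.

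By (A3) and the matrix Chernoff inequality, $\frac12e^{-B}\Sigma\preceq\widehat\Sigma\preceq2e^B\Sigma$ outside a negligible event. This gives (1), using $\alpha_j'\Sigma\alpha_j\le B^2$ for the last bound. We condition on such a standardizing sample.

Call a batch *regular* if its second-moment matrix is within a factor of two of its expectation. A batch of size at least $pm^c$ is regular outside a negligible event. Because the final estimates are bounded, negligible events contribute negligible risk.

## S2 Proof of Proposition 1

**Lemma S1.** *Let $\xi_1,\dots,\xi_b$ be independent copies of a vector $\xi$ with $|\xi|^2\le b$ and $E\xi\xi'\preceq CI$. Let $G\sim N(0,I)$ be independent of them. If $F$ is 1-Lipschitz, then $U=F(b^{-1}\sum_i\xi_i+b^{-1/2}G)$ satisfies $\|U-EU\|_{\psi_1}\le C'b^{-1/2}$.*

*Proof.* Gaussian concentration handles $U-E[U\mid\xi_1,\dots,\xi_b]$. For the remaining term, put $\Psi(x)=EF(x+G/\sqrt b)$. We first show that
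$$E\{\Psi(x+\xi/b)-\Psi(x)\}^2\le C/b^2. \tag{S1}$$

Let $\bar F=F(x+G/\sqrt b)-\Psi(x)$, so that $E\bar F^2\le1/b$. A Gaussian change of measure gives
$$\Psi(x+\xi/b)-\Psi(x)=E_G[\bar F\ell_\xi],\qquad \ell_\xi=\exp\Big(\frac{\xi'G}{\sqrt b}-\frac{|\xi|^2}{2b}\Big)-1 .$$
Also $E_G[\ell_\xi\ell_{\tilde\xi}]=e^{\xi'\tilde\xi/b}-1$. Hence, for any function $h$ with $Eh(\xi)^2=1$,
$$E_G\{E_\xi[h\ell_\xi]\}^2=\sum_{l\ge1}\frac{|E[h\,\xi^{\otimes l}]|^2}{l!\,b^l}
\le\sum_{l\ge1}\frac{C\,E[h^2|\xi|^{2(l-1)}]}{l!\,b^l}\le\frac{C}{b}.$$
The first inequality applies $|E[f\xi]|^2\le CEf^2$ with $f$ equal to each coordinate of $h\,\xi^{\otimes(l-1)}$. Cauchy–Schwarz in $G$, followed by maximization over $h$, proves (S1).

Now reveal the $\xi_i$ one at a time. Averaging over the unrevealed variables preserves the Lipschitz constant. By (S1), each increment of the Doob martingale of $\Psi(b^{-1}\sum_i\xi_i)$ has conditional variance at most $C/b^2$. Each increment is also bounded by $2/\sqrt b$. Freedman's inequality completes the proof. ∎

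**Lemma S2.** *Let $x_0,\dots,x_K$ be independent and identically distributed, with mean $\bar x\in[-B-\frac12,B+\frac12]$ and bounded variance. If $\Pr(|x_0-\bar x|>\gamma/2)$ is negligible, then*
$$E\phi_0(x_0)+E\Gamma(x_0,\dots,x_K)=e^{\bar x}+O(m^{-2}).$$

*Proof.* Condition each variable on lying within $\gamma/2$ of $\bar x$. This changes the left side and the mean negligibly. For the conditioned variables no truncation occurs, and we again write $\bar x$ for their mean.

Exchanging $x_0$ and $x_1$ gives $E[e^{x_0}z_1]=-E[e^{x_1}z_1]$. Therefore
$$E[e^{x_0}z_1]=-\tfrac12E[e^{x_0}z_1(e^{z_1}-1)].$$
Moreover, $E[z_1\cdots z_l\mid x_0]=(\bar x-x_0)^l$. The left side in the lemma thus equals
$$E\Big[e^{x_0}\sum_{l=0}^K\frac{(\bar x-x_0)^l}{l!}\Big]=e^{\bar x}+O(\gamma^{K+1}).\qquad\blacksquare$$

Fix a donor $j$, and write $Q=P_j$, $r=dP_1/dQ$ and $\widehat r=\widehat r_j$.

**Lemma S3.** *There is an event $\mathcal G_j$ with negligible complement, determined by the tree's batches and auxiliary randomness, such that the following hold.*

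*(a) Without either working model,*
$$E[1_{\mathcal G_j}\|\widehat r\|_Q^2]\le C,\qquad E[1_{\mathcal G_j}|Q[\widehat rW]-P_1W|^2]\le C\gamma^2 .$$

*(b) Under $\mathcal M_A$, we have $E[1_{\mathcal G_j}\widehat r(w)^2]\le C$ for $Q$-almost every $w$. For every fixed $f\in L^2(Q)$,*
$$E\big[1_{\mathcal G_j}\{Q[(\widehat r-r)f]\}^2\big]\le\frac{CS^2}{b}\big\{|P_1[fW]|^2+\gamma^2\|f\|_Q^2\big\}.$$

*Proof.* **Step 1: one update.** The function $\Gamma$ is bounded by $C\gamma^2$ and is $C\gamma$-Lipschitz. The slopes of $\phi$ lie in $[c,C]$, and those of $\phi_0$ lie in $[0,C]$.

For a regular batch and small enough $\eta$, the map
$$a\longmapsto a-\frac\eta b\sum_i\phi(a'W_i)W_i$$
is a $(1-c)$-contraction. Indeed, it multiplies a difference of arguments by $I-\eta b^{-1}\sum_i\sigma_iW_iW_i'$, where the $\sigma_i$ are slopes of $\phi$. With $\phi_0$ in place of $\phi$, the map is nonexpansive.

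A regular batch also satisfies
$$\Big|b^{-1}\sum_ih_iW_i\Big|^2\le Cb^{-1}\sum_ih_i^2$$
for all numbers $h_i$. Hence the $\Gamma$ term of the update has norm at most $C\gamma^2$, and it is $C\gamma$-Lipschitz in the children's states. For an arbitrary batch, all these Lipschitz constants are at most $Cp$.

**Step 2: part (a).** The equation $Q[\phi(a'W)W]=P_1W$ is the first-order condition of a strongly convex function. By (1), it has a unique solution $\alpha^*$, and $|\alpha^*|\le C$. If all batches are regular, the root state $a_t$ satisfies
$$|a_{t+1}-\alpha^*|\le(1-c)|a_t-\alpha^*|+C\gamma^2+\Big|\frac\eta b\sum_i\{W_i^*-\phi(\alpha^{*\prime}W_i)W_i\}+\frac G{\sqrt b}\Big|.$$
The last term has second moment at most $Cp/b$, since $|W|^2\le Cp$ and $Q[\phi(\alpha^{*\prime}W)^2]\le C$. Iterating shows that $|a_S-\alpha^*|$, restricted to this event, has second moment at most $C\gamma^2$. Part (a) follows from
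$$\|\widehat r-\phi(\alpha^{*\prime}\cdot)\|_Q\le C|a_S-\alpha^*|+C\gamma^2$$
and the inequality $|Q[hW]|\le C\|h\|_Q$.

**Step 3: an ideal process.** From now on assume $\mathcal M_A$, so that $r(w)=e^{\alpha'w}$. Run the recursion on the infinite tree, starting every node at $\alpha$ and using $\phi_0$ instead of $\phi$. On the original nodes use the original batches and Gaussian vectors. Elsewhere use independent ones. Denote the states and weights by $a^\circ_{\nu,t}$ and $r^\circ_{\nu,t}$.

At a given time all nodes have the same marginal law, and the children of any node are independent. The weights are bounded by $C$. Only finitely many nodes affect a given state before time $S$.

Let $F$ be a function of the states of the root and its children at a time $t\le S$, and suppose it is 1-Lipschitz in each state. We claim that
$$\|F-EF\|_{\psi_1}\le CS/\sqrt b. \tag{S2}$$

To see this, perturb one state $a^\circ_{\nu,s+1}$ by a unit amount and keep all random inputs fixed. Only $\nu$ and its ancestors are affected. By Step 1, each later update multiplies a node's expected discrepancy by at most $1+1/m$, and adds at most $C\gamma$ times that of its affected child. The expected discrepancy $l$ levels above $\nu$ is therefore at most $2(C\gamma S)^l$. The same bound scales to perturbations of any size.

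Now reveal the random inputs in time order, one node at a time. Given the earlier inputs, the conditional expectation of $F$ depends on the input at $(\nu,s)$ only through $a^\circ_{\nu,s+1}$. If $\nu$ has depth $i$, this dependence has Lipschitz constant at most $4(C\gamma S)^{\max(i-1,0)}$.

Lemma S1 applies conditionally, with $\xi=\eta\{W^*-r^\circ_{\nu,s}(W)W\}$, because $Cp\le b$ for large $m$. Summing the $\psi_1$ norms of the martingale increments gives
$$\|F-EF\|_{\psi_1}\le\frac{CS}{\sqrt b}\sum_{i\ge0}(K+1)^i(C\gamma S)^{\max(i-1,0)}\le\frac{CS}{\sqrt b},$$
since $\gamma S\to0$. This proves (S2).

**Step 4: the ideal mean.** Put $\bar a_t=Ea^\circ_{\nu,t}$. By (S2), for $|w|^2\le Cp$,
$$\|(a^\circ_{\nu,t}-\bar a_t)'w\|_{\psi_1}\le CS\sqrt{p/b}=\gamma^{2+o(1)}. \tag{S3}$$
This deviation thus exceeds $\gamma/2$ in absolute value only with negligible probability.

Suppose $|\bar a_t-\alpha|\le1/m$. Then $|\bar a_t'w|\le B+1/2$ for $Q$-almost every $w$, and Lemma S2 gives
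$$Er^\circ_{\nu,t}(w)=e^{\bar a_t'w}+O(m^{-2}).$$
Here we use that the parent has the same marginal law as its children. Independence between parent and children is not needed.

Since $P_1W=Q[e^{\alpha'W}W]$, taking expectations in the update yields
$$\bar a_{t+1}=\bar a_t-\eta Q[(e^{\bar a_t'W}-e^{\alpha'W})W]+O(m^{-2}),$$
where the remainder is in Euclidean norm. The map on the right is nonexpansive toward $\alpha$, as in Step 1. Induction from $\bar a_0=\alpha$ gives, for all $t\le S$ and large $m$,
$$|\bar a_t-\alpha|\le CSm^{-2},\qquad |Er^\circ_{\nu,t}(w)-r(w)|\le1/m. \tag{S4}$$

**Step 5: comparison with the algorithm.** Let $\mathcal G_j$ be the event that, throughout the finite tree, all donor batches are regular and $|a^{\circ\prime}_{\nu,t}W_i|\le B+1$ for every member of the batch at $(\nu,t)$. Each batch is independent of the current states. By (S3), (S4) and a union bound, the complement of $\mathcal G_j$ is negligible.

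On $\mathcal G_j$, the functions $\phi$ and $\phi_0$ agree at all ideal arguments used in these updates. Thus $d_{\nu,t}=|a_{\nu,t}-a^\circ_{\nu,t}|$ satisfies
$$d_{\nu,t+1}\le(1-c)d_{\nu,t}+
\begin{cases}C\gamma\max_ld_{\nu l,t},&\nu\text{ internal},\\ C\gamma^2,&\nu\text{ a leaf},\end{cases}$$
with $d_{\nu,0}\le C$. For a node $i$ levels above the leaves, induction on $t$ gives
$$d_{\nu,t}\le C(1-c/2)^t+(C'\gamma)^i .$$
The root and its children have $i\ge K$, so
$$d_{\nu,S}\le Cm^{-2}\quad\text{for these nodes, on }\mathcal G_j. \tag{S5}$$

**Step 6: part (b).** Let $\Delta=a^\circ_{{\rm root},S}-\alpha$ and $z=[\Delta'w]_\gamma$. Let $\Gamma^\circ(w)$ be the ideal correction at the root at time $S$. Define
$$\widetilde r(w)=r(w)\{1+\Delta'w+(e^z-1-z)\}+\Gamma^\circ(w).$$
When $|\Delta'w|\le\gamma$, this equals both $r^\circ_{{\rm root},S}(w)$ and $\phi(a^{\circ\prime}_{{\rm root},S}w)+\Gamma^\circ(w)$. All three expressions are bounded by $C(1+|\Delta'w|)$. By (S3) and (S4), their mean squared differences are negligible, uniformly in $w$. Together with (S4) and (S5), this gives
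$$E[1_{\mathcal G_j}\{\widehat r(w)-\widetilde r(w)\}^2]\le Cm^{-2},\qquad|E\widetilde r(w)-r(w)|\le2/m,\qquad E\widetilde r(w)^2\le C .$$
The pointwise bound in (b) follows.

The function $x\mapsto e^{[x]_\gamma}-1-[x]_\gamma$ is $C\gamma$-Lipschitz. Hence $Q[\widetilde rf]$ is Lipschitz in the root state with constant $|P_1[fW]|+C\gamma\|f\|_Q$. It is Lipschitz in each child's state with constant $C\gamma\|f\|_Q$. Inequality (S2) bounds its variance by the right side in (b). Its squared bias, and the cost of replacing $\widetilde r$ by $\widehat r$, are at most $Cm^{-2}\|f\|_Q^2$. These terms are absorbed in the same bound. ∎

*Completion of the proof of Proposition 1.* Let $\beta'w$ be the $L^2(P_1)$ projection of $\tau$ on the linear functions, and put $f=\tau-g$. The vector $W(V-\beta'W)$ is centered in area 1 and has second moment at most $Cp$. The least squares formula therefore gives
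$$E|\widehat\beta-\beta|^2\le Cp/b\le C\gamma^2 .$$
The linear functions include the constants, so
$$E\operatorname{Var}_1(g)\le\operatorname{Var}_1(\tau)+o(1),\qquad E\|f\|_{P_j}^2\le C,\qquad E|P_1[fW]|^2\le C\gamma^2. \tag{S6}$$

Condition on everything used in Steps 1–3 of the algorithm and on the auxiliary randomness. Put $R_j=P_j[(\widehat r_j-r_j)f]$, where $r_j=dP_1/dP_j$. The conditional bias is the average of the $R_j$. The conditional mean squared error is thus at most
$$\frac{\operatorname{Var}_1(g)}{m\{1-o(1)\}}+\frac1{J-1}\sum_{j=2}^J\Big\{\frac CnE_j[\widehat r_j(W)^2\{V-g(W)\}^2]+R_j^2\Big\}, \tag{S7}$$
where $E_j$ averages over a new respondent from area $j$. We take expectations on $\bigcap_j\mathcal G_j$, whose complement is negligible. Note that $\widehat\beta$ is independent of the weights and of these events.

Under $\mathcal M_A$, Lemma S3(b) and (S6) show that the term with factor $C/n$ has expectation $O(1/n)$. They also give
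$$E[1_{\mathcal G_j}R_j^2]\le CS^2\gamma^2/b=o(1/m).$$

Under $\mathcal M_Y$, least squares is conditionally unbiased whenever the design passes the eigenvalue check. Hence $E(\widehat\beta-\beta)(\widehat\beta-\beta)'\preceq CI/b$. In particular $Eg(w)^2\le C$ for almost every $w$, so Lemma S3(a) again bounds the term with factor $C/n$ by $O(1/n)$. Furthermore,
$$R_j=(\beta-\widehat\beta)'\{P_j[\widehat r_jW]-P_1W\},$$
which gives $E[1_{\mathcal G_j}R_j^2]\le C\gamma^2/b=o(1/m)$.

Since $J\to\infty$, (S6) and (S7) prove the proposition. ∎

## S3 Proof of Proposition 2

If donors had unlimited samples, the draws in Step 1 would be independent with covariate law $\bar P=(J-1)^{-1}\sum_{j\ge2}P_j$. The expected number of draws from a donor is at most $m/4$. Exhaustion therefore has negligible probability, and we may work with these independent draws.

**Construction of a balanced sequence.** Consider the at most $4|\mathcal U|$ tests $\varphi(w,g)=\pm u(w)g^s$, with $u\in\mathcal U$ and $s=0,1$. Their gains are
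$$Z_t(\varphi)=\varphi(W_t,g_t(W_t))\{V_t-g_t(W_t)\}\in[-2,2].$$
At time $t$, weight the tests in proportion to $\exp\{\eta_0\sum_{i<t}Z_i(\varphi)\}$. Let $A_t(w,g)$ be their weighted average, which is affine in $g$.

Set $g_t(w)=1$ if $A_t(w,1)\ge0$. Otherwise set $g_t(w)=-1$ if $A_t(w,-1)\le0$. In the remaining case, let $g_t(w)$ be the zero of $A_t(w,\cdot)$ in $(-1,1)$. In each case the weighted average of the gains is nonpositive, whatever $V_t$ is. Hoeffding's lemma then gives
$$\log\sum_\varphi\exp\Big\{\eta_0\sum_{t\le N}Z_t(\varphi)\Big\}\le\log(4|\mathcal U|)+2N\eta_0^2 .$$
Choose $\eta_0^2=\log(4|\mathcal U|)/(2N)$. Every average gain is then at most $C\log n\sqrt{p/n}\le\varepsilon$ for large $m$, which is (2).

**Passing to the population.** Both candidate sequences in Algorithm 2 are predictable given the first sample. Apply Azuma's inequality and a union bound over the tests. Except with probability $\exp(Cp\log^2n-cp\log^4n)$, each average in (2) is within $\varepsilon/2$ of
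$$\frac1N\sum_t\bar P[u\,g_t^s(\tau-g_t)]. \tag{S8}$$

**The area model.** Under $\mathcal M_A$, put $\bar u=(J-1)^{-1}\sum_{j\ge2}(1-e^{-B-\alpha_j'w})/\omega$. Each summand lies in $[0,1]$, and
$$\frac{dP_1}{d\bar P}=\Big\{\frac1{J-1}\sum_{j\ge2}e^{-\alpha_j'w}\Big\}^{-1}=e^{-B}\sum_{l\ge0}\omega^l\bar u^l .$$
Each $\bar u^l$ is an average of products of $l$ summands, and the coefficients $e^{-B}\omega^l$ add to $e^B$. Truncate the series at the length used to define $\mathcal U$, and replace each $\alpha_j$ by a nearest net point. Both changes cost $O(1/n)$ uniformly. Thus $dP_1/d\bar P$ is within $C/n$ of a nonnegative combination of members of $\mathcal U$ with total weight at most $e^B$.

The selected sequence is balanced, so (S8) yields
$$|P_1(\tau-\bar g)|\le C\varepsilon,\qquad\frac1N\sum_tP_1[g_t(g_t-\tau)]\le C\varepsilon .$$
Use $g^2-\tau^2\le2g(g-\tau)$ and $\bar g^2\le N^{-1}\sum_tg_t^2$. We obtain
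$$|P_1\bar g-\tau_1|\le C\varepsilon,\qquad\operatorname{Var}_1(\bar g)\le\operatorname{Var}_1(\tau)+C\varepsilon. \tag{S9}$$

**The effect model.** Under $\mathcal M_Y$, condition on the first sample's covariates. The fitted noise is the projection of independent, centered, bounded variables onto a subspace of dimension at most $p$. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of that subspace. Outside a negligible event, the projection has squared length at most $C(p+\log^2n)$.

Regularity of the design then bounds the $L^2(\bar P)$ error of the fit by $o(\varepsilon)$, and truncation can only reduce this error. By (S8), the fit passes the check in Step 2. Overlap gives (S9) again.

In both models $\bar g$ is independent of the target sample. The conditional mean squared error is $\operatorname{Var}_1(\bar g)/m+(P_1\bar g-\tau_1)^2$, and the proposition follows from (S9). ∎

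## S4 Proof of Proposition 3

Let $\mathcal Q$ be the set of questions asked in the target area. It contains at most $m$ questions from each module. The target data depend on $x$ only through its entries in $\mathcal Q$.

**Part (a).** We use the second-moment method. Condition on the target data and on the entries of $x$ in $\mathcal Q$. The remaining entries are independent fair signs. Let $\tilde x$ be a conditionally independent copy of $x$.

Relative to fair donor outcomes, the donor likelihood ratio is $E_x\prod_i\{1+vV_i\chi_x(W_i)\}$. Its second moment is
$$E_{x,\tilde x}\Big(1+v^2\prod_{l=1}^kR_l\Big)^{n-m},\qquad R_l=\frac1q\sum_{i=1}^qx_{li}\tilde x_{li}.$$
Here $|R_l|\le(m+|U_l|)/q$, where the $U_l$ are independent sums of at most $q$ fair signs. The arithmetic–geometric mean inequality gives
$$\prod_l|R_l|\le\frac{2^k}k\sum_l\big\{(m/q)^k+|U_l/q|^k\big\}.$$
Using $v^2\le1$ and $nv^2\le2^{-k-3}q$, the second moment is at most
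$$\exp\{2^kn(m/q)^k\}\prod_{l=1}^kE\exp\{q|U_l/q|^k/8\}.$$

The first factor tends to one because $k(\kappa-1)>1+\lambda$. Since $k\ge3$, each exponent $q|U_l/q|^k/8$ tends to zero in probability. It is also at most $U_l^2/(8q)$, and $E\exp\{U_l^2/(4q)\}\le\sqrt2$. By uniform integrability, each remaining factor tends to one.

These bounds are uniform in the conditioning variables and in $v$. The conditional chi-squared divergence therefore tends to zero uniformly, which proves (a).

**Part (b).** Choose an integer $K_0$ with $K_0(\kappa-1)>1+\lambda$, and put $C_0=K_0+(1+\lambda)/\kappa+1$. Take $k>\max(K_0,2)$ and $\theta$ from (H) with $C=C_0$. Set $D=k(q+1)$. Index the secret of the parity problem as $x_{l,i}$, with $1\le l\le k$ and $0\le i\le q$.

Given parity samples, a value $|v|\le\theta$ and a guess $z\in\{\pm1\}^k$ for $(x_{l,0})_l$, simulate a survey as follows.

1. Draw a uniform array $u\in\{\pm1\}^{k\times q}$. Generate the target data with profile $u$, and record $\mathcal Q$.

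2. For each donor respondent, draw uniform questions $I_l$ and fair answers $s_l$. Let $F=\{l:(l,I_l)\in\mathcal Q\}$. Stop with failure if $|F|\ge K_0$.

3. Read fresh parity samples until one has the form
$$\mathcal I=\{(l,0):l\in F\}\cup\{(l,i_l):l\notin F\},$$
with $i_l\ne0$ and $(l,i_l)\notin\mathcal Q$ for $l\notin F$. Replace $I_l$ by $i_l$ for each $l\notin F$.

4. With $y$ the accepted label and $\sigma$ an independent sign of mean $v/\theta$, set
$$V=\sigma\,y\prod_{l\in F}z_l\prod_{l=1}^ks_lu_{l,I_l}.$$

The replaced indices are uniform on the questions outside $\mathcal Q$ in their modules. Apart from failure, the donor covariates therefore have law $P_0$ and are independent of the target data.

Define $x^*=u$ on $\mathcal Q$, and $x^*_{li}=u_{li}x_{li}$ elsewhere. For every fixed $x$, this profile is uniform and independent of the target's questions. The target data have the correct law for $x^*$.

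If the parity samples carry the signal and $z$ is correct, Step 4 gives $E[V\mid W,x^*]=v\chi_{x^*}(W)$. The simulated survey then has law $\mathsf P_v$. If the labels are fair signs, it has law $\mathsf P_v^0$ for every $z$.

We will run $2^k\lceil\log m\rceil$ such simulations. The probability of any failure in Step 2 is at most
$$Cn\log m\,(m/q)^{K_0}\to0 .$$
In Step 3, each parity sample is accepted with probability at least
$$(q-m)^{k-|F|}\Big/\binom Dk\ge cq^{-K_0}.$$
The expected number of samples used is thus $O(nq^{K_0}\log m)=o(D^{C_0})$. By Markov's inequality, the available samples suffice with probability tending to one. It is essential here that $C_0$ does not depend on $k$.

Suppose the conclusion fails. Along a subsequence there are then values $v$ with $|\mathsf P_vL_v-\mathsf P_v^0L_v|\ge\epsilon>0$. Build $v$, $\mathsf P_vL_v$ and the survey dimensions into a circuit. Rounding these values and the sampling probabilities to polynomially many bits has a negligible effect.

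For each guess $z$, average $L_v$ over $\lceil\log m\rceil$ simulations, each with fresh inputs. Declare a signal if some average is within $\epsilon/2$ of $\mathsf P_vL_v$. With unlimited parity samples and without the stopping rule, the simulations are independent given $x$, and we have just shown that the two restrictions matter with vanishing probability. By Hoeffding's inequality, both error probabilities tend to zero. The circuit has size polynomial in $D$, which contradicts (H).

**Part (c).** Under $\mathsf P_v^0$ the donor data carry no information. Call a target respondent *isolated* if none of that person's questions is asked of another target respondent. The expected number of non-isolated respondents is at most $km^2/q=o(m)$. Reveal $\chi_x(W)$ for all of them, which can only lower the Bayes risk.

Condition on the questions. For an isolated respondent, the entries $x_{l,I_l}$ are fair signs that appear nowhere else in the target data. The answers $s_l=\zeta_lx_{l,I_l}$ are therefore independent of $(\zeta_1,\dots,\zeta_k,V)$. That respondent's $V$ is a sign with mean $\tau_1$, independent of all other observations.

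For a non-isolated respondent, $V$ has conditional mean $\pm\rho^{-k}\tau_1$, with the sign known. The law of the covariates and the revealed values does not involve $\tau_1$. The Fisher information for $\tau_1$ is consequently at most
$$\frac{m+\rho^{-2k}km^2/q}{1-\rho^{-2k}h^2}=m\{1+o(1)\}.$$
The prior has information $\pi^2/h^2=m\pi^2/H^2$. The van Trees inequality proves (c). ∎

## S5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Part 1 is Proposition 1. Part 2 follows from Proposition 2, because $m\varepsilon^2=p\log^4n/J\to0$ when $\kappa<\lambda$.

For parts 3 and 4, use the survey of Section 4 and the prior of Proposition 3(c). Truncating an estimator to $[-h,h]$ lowers its loss under this prior. After truncation,
$$L_v=\frac{m(\widehat\tau-\rho^kv)^2}{4H^2}\in[0,1].$$
On the support of the prior, $v^2\le\rho^{-2k}H^2/m$.

If $\kappa>\max(1,\lambda)$, then $nv^2=O(J)=o(q)$, so Proposition 3(a) applies for a suitable fixed $k$. If $\kappa>1$, (H) holds and the estimator runs in polynomial time, then Proposition 3(b) applies, since $|v|\le\theta$ for large $m$.

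In either case, the normalized Bayes risks under $\mathsf P_v$ and $\mathsf P_v^0$ differ by $o(1)$. By (3), $\operatorname{Var}_1(\tau)\to0$ on the support of the prior. Proposition 3(c) now gives
$$\liminf\mathcal E(\widehat\tau)\ge\frac1{1+\pi^2/H^2}.$$
Let $H\to\infty$. Every distribution used belongs to $\mathcal M_A$, which also proves the final assertion. ∎

*Proof of Theorem 2.* Algorithm 2 uses only covariates from the target area, so Proposition 2 gives the upper bound.

For the lower bound of order $1/m$, take $W=(1,Z)'$ with $Z\in\{\pm1\}$. Let $Z$ be fair in the donor areas and have mean $\pm1/(4\sqrt m)$ in the target. Set $Y(0)=0$ and $Y(1)=Z/2$. The two survey laws have bounded Kullback–Leibler divergence, and their estimands differ by $1/(4\sqrt m)$. Le Cam's two-point argument gives risk at least $c/m$.

For the remaining bounds, use the signs $V$ of Section 4, but now set $Y(0)=0$ and $Y(1)=V/2$. Then $\tau_1=\rho^kv/2$. The observed survey can be generated in polynomial time from the earlier data with the target's values of $V$ deleted. Under $\mathsf P_v^0$, its law does not depend on $v$.

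Give $v$ the uniform prior on $\{-v_0,v_0\}$, and truncate the estimator to $[-\rho^kv_0/2,\rho^kv_0/2]$. Under $\mathsf P_v^0$ the Bayes risk is at least $\rho^{2k}v_0^2/4$, and the loss is at most $\rho^{2k}v_0^2$.

Taking $v_0^2=2^{-k-3}q/n$, which is below one for large $m$, and applying Proposition 3(a) gives the lower bound $cp/n$. Taking $v_0=\theta$ and applying Proposition 3(b) gives the polynomial-time lower bound with $c'=\rho^{2k}\theta^2/4$. ∎
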